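# Optimal Rates of Uniform Approximation of Weighted Gaussian Fuzzy Systems with Scattered Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fuzzy systems on $[-1,1]^d$ with $k$ Gaussian if-part sets whose centers and common width $\sigma$ are prescribed. Only nonnegative rule weights and unrestricted real consequents may be chosen. If the centers are sampled independently from any distribution that is not singular, then almost surely, for large $k$ and every $\sigma$, each continuous $f$ is approximated within $C\omega(f,k^{-1/d})$. Hölder smoothness $s>1$ gives the optimal rate $k^{-s/d}$ once $\sigma\ge C_sk^{-1/d}\sqrt{\log k}$. Both results follow from a deterministic estimate for arbitrary sets of centers. For centers in the cube with separation of order $k^{-1/d}$, we show that this width condition is necessary up to a constant, and we find the saturation order for $\sigma=O(k^{-1/d})$.

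## 1. Introduction

A fuzzy system describes a function by finitely many IF-THEN rules. Their if-part sets often come from an expert or from observed inputs, so the designer cannot move them. One then needs to know how much accuracy the given rules can deliver.

Universal approximation by fuzzy systems is classical [1]. Error bounds and the role of the membership functions are studied in [2,3,4]. Long [5] considered one input, kernel-shaped sets centered at a random sample, and the consequents $f(x_i)$. His sampling density is bounded away from zero, and his widths obey a summability condition. For uniform samples and smoothness $\alpha\le2$, with a width tuned to $\alpha$, he obtained the almost sure rate $(\log k/k)^{\alpha/(2+2\alpha)}$. His paper raises three questions:

1. How do such systems compare with polynomials and splines?
2. What is their saturation order?
3. What happens with several inputs?

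We treat these questions for Gaussian sets with rule weights, a standard device [6], and with free consequents. The main result is Theorem 7. Suppose that the centers include $N$ points with minimal distance $q$ and diameter $D$, and put
$$n=N(q/D)^{d-1}.$$
Then for every width there are weights, independent of $f$, for which the error on $[-1,1]^d$ is at most $C_d\,\omega(f,1/n)$. This is Jackson's bound for polynomials of degree $n$. The centers may leave large holes, crowd into a corner, or lie outside the input space.

A sample from any distribution that is not singular gives $n\ge ck^{1/d}$, almost surely for large $k$. So the optimal first order rate needs no logarithm, no lower bound on the density and no choice of width. Higher orders hold above the width $k^{-1/d}\sqrt{\log k}$, times a constant. For well separated centers we prove matching lower bounds.

The closest estimates for unnormalized Gaussian networks use centers that fill a region evenly [7,9], or adapt the centers and widths to the target [8]. Exponentially small saturation errors are known from the approximate approximations of Maz'ya and Schmidt [9]. Our lower bound of this type covers all weights and consequents. Other linear networks with random or prescribed inner parameters are studied in [10,11]. For $d=1$ our systems are Müntz rational functions on an interval away from the origin, a subject begun by Somorjai, Bak and Newman [12,13,14]. Their constructions rely on the ordering of the exponents. Our main concern is scattered centers in dimension $d\ge2$, where there is no such ordering.

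The proof builds the weights from a Newtonian potential of the centers and joins them to a Schwarz lemma in several complex variables. Except in one remark, the consequents may depend on the values of $f$ throughout the input space. We do not bound their size, and some weights may be very small or zero.

Section 2 fixes the notation. Section 3 constructs the weights. Section 4 contains the upper and lower rates. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

Let $U=[-1,1]^d$, and let $\|\cdot\|_\infty$ be the supremum norm on $U$. The ball $B(a,t)$ is closed and Euclidean. The positive constants $c,C$ depend only on $d$ unless we say otherwise, and $c_s,C_s$ may also depend on $s$.

Let $\chi(x)=e^{-|x|^2/2}$. Given centers $x_1,\dots,x_k\in\mathbb R^d$ and a width $\sigma>0$, consider the rules

$$R_i:\ \text{IF } x \text{ is } A_i \text{ THEN } y=y_i,\quad\text{with weight } w_i,$$

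where $A_i$ has membership function $\chi((x-x_i)/\sigma)$. The weights lie in $[0,1]$ and are not all zero. Product inference and center-average defuzzification give
$$F(x)=\frac{\sum_i w_i\chi((x-x_i)/\sigma)\,y_i}{\sum_i w_i\chi((x-x_i)/\sigma)}.\tag{1}$$
Fix any $x_0\in\mathbb R^d$, and put $\lambda_i=(x_i-x_0)/\sigma^2$ and $a_i=w_ie^{-|x_i|^2/(2\sigma^2)}$. Cancelling a common factor gives
$$F(x)=\frac{\sum_i a_iy_ie^{\lambda_i\cdot x}}{Q(x)},\qquad Q(x)=\sum_i a_ie^{\lambda_i\cdot x}.\tag{2}$$
Every nonzero vector $(a_i)$ with nonnegative entries arises in this way, up to a positive multiple. We write
$$E(f,w)=\min_{y\in\mathbb R^k}\|f-F\|_\infty .$$

**Definition 1.** The modulus of continuity of $f\in C(U)$ is
$$\omega(f,t)=\sup\{|f(x)-f(x')|:x,x'\in U,\ |x-x'|\le t\}.$$
Let $s=p+\tau$, with $p\ge0$ an integer and $0<\tau\le1$. The class $W^s$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,p$ are bounded by $1$, and whose derivatives of order $p$ are $\tau$-Hölder with constant $1$.

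**Definition 2.** Let $Y\subset\mathbb R^d$ be finite, with at least two points, minimal distance $q$ and diameter $D$. Its *resolution* is
$$n(Y)=\#Y\,(q/D)^{d-1}.$$
A set is *$\delta$-separated* if its points are at mutual distances at least $\delta$. For such a set $\Gamma$, for $\lambda\in\Gamma$ and $R\ge\delta$, the *local resolution* is
$$\nu_\Gamma(\lambda,R)=\sup_{\delta\le t\le R}\#(\Gamma\cap B(\lambda,t))\,(\delta/t)^{d-1}\ \ge1 .$$

By comparing volumes, a ball of radius $\delta$ contains at most $3^d$ points of a $\delta$-separated set.

The first lemma is the usual smoothing step in Jackson's theorem.

**Lemma 1.** *Let $r>0$ and $f\in C(U)$. There are an entire function $g$, real on $\mathbb R^d$, and a number $M$ such that*
$$|\partial^\alpha g(x)|\le M(r/2)^{|\alpha|}\qquad(x\in\mathbb R^d,\ \alpha\ne0)\tag{3}$$
*and $\|f-g\|_\infty+M\le C\omega(f,1/r)$. If $f\in W^s$ with $s\ge1$, one can instead arrange $\|f-g\|_\infty\le C_sr^{-s}$ and $M\le C/r$.*

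**Proof.** In the first case, extend $f$ by composing it with the nearest point projection onto $U$. This preserves its modulus of continuity. Take a real Schwartz function $\kappa$ whose Fourier transform equals $1$ near $0$ and is supported in $[-\frac12,\frac12]^d$. Put
$$g(x)=\int f(x-y/r)\kappa(y)\,dy.$$
We have $|f(x-y/r)-f(x)|\le(1+|y|)\omega(f,1/r)$, together with $\int\kappa=1$ and $\int\partial_j\kappa=0$. Hence $|f-g|$ and $r^{-1}|\partial_jg|$ are at most $C\omega(f,1/r)$. Bernstein's inequality, applied to $\partial_jg$, gives (3).

In the second case $f$ is already Lipschitz on $\mathbb R^d$, so the same argument gives $M\le C/r$. All moments of $\kappa$ of positive order vanish, so Taylor's formula gives $|f-g|\le C_sr^{-s}$. ∎

For an entire function $G$ on $\mathbb C^d$, let $|G|_r$ be its maximum modulus on the polydisc $\max_j|z_j|\le r$. Let $T_\rho v(x)$ be the mean of $v$ over the torus $|z_j-x_j|=\rho$, $1\le j\le d$. We use the Riesz representation, Harnack's inequality and Jensen's formula in their standard forms [19].

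**Lemma 2.** *Let $G\not\equiv0$ be entire with $|G|_4\le1$. Put $v=-\log|G|$ and $I=[-2,2]$. Then, for $0<\rho\le1$,*
$$\int_{I^d}v\,dx\le C\log\frac1{|G|_1},\tag{4}$$
$$\int_{I^d}(v-T_\rho v)\,dx\le C\rho\int_{I^d}v\,dx.\tag{5}$$

**Proof.** First let $v\ge0$ be superharmonic in the disc $|z|<4$ of $\mathbb C$, with Riesz measure $\mu$. Let $\mathcal G$ be the Green function of this disc. Then
$$v=h+\int_{|\zeta|\le3}\mathcal G(\cdot,\zeta)\,d\mu(\zeta),$$
where $h\ge0$ is harmonic in $|z|<3$. For $|\zeta|\le3$ we have $\int_I\mathcal G(x,\zeta)\,dx\le C$, and $\mathcal G(z,\zeta)\ge c$ when $|z|\le2$. With Harnack's inequality for $h$, this gives
$$\int_Iv\le Cv(z_0)\quad(|z_0|\le1),\qquad \mu\{|\zeta|\le3\}\le C\int_Iv .$$
Jensen's formula now gives
$$\int_I(v-T_\rho v)=\int\!\!\int_I\log^+\frac{\rho}{|x-\zeta|}\,dx\,d\mu(\zeta)\le2\rho\,\mu\{|\zeta|\le3\}\le C'\rho\int_Iv .$$

Return to $d$ variables. Apply the inequality $\int_Iv\le Cv(z_0)$ in each variable in turn, starting from a point where $|G|_1$ is attained. This proves (4).

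If $C'\rho\ge1$, then (5) follows from $T_\rho v\ge0$. Otherwise apply $\int_IT_\rho v\ge(1-C'\rho)\int_Iv$ in each variable in turn. This gives $\int_{I^d}T_\rho v\ge(1-C'\rho)^d\int_{I^d}v$, which proves (5). On slices where $v\equiv+\infty$, both one-variable inequalities used here are trivial. ∎

## 3. Approximation property

The local resolution plays two roles in this section. It measures how well the rules near $\lambda$ can cooperate, and it bounds the size of the region that they have to serve.

We begin with cooperation. Schwarz lemmas of the following kind go back to Bombieri and Lang, with later versions by Masser, Waldschmidt and Moreau (see [17]). The gain for real zeros appears in Berndtsson's work [18]. We prove the form that we need. The lower bound (7) is Lelong's density argument.

**Lemma 3.** *There is $c_1=c_1(d)>0$ with the following property. Let $\Gamma\subset\mathbb R^d$ be $\delta$-separated and contain $0$. Let $r>0$ and $r'=\max(r,\delta)$. Every entire function $G$ vanishing on $\Gamma$ satisfies*
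$$|G|_r\le Ce^{-c_1\nu_\Gamma(0,r')}\,|G|_{4r}.$$

**Proof.** If $r<\delta$, then $\nu_\Gamma(0,r')\le3^d$ and there is nothing to prove. Let $r\ge\delta$ and $G\not\equiv0$. Since $\log|G|_t$ is convex in $\log t$, the ratio $|G|_{4t}/|G|_t$ is nondecreasing. It therefore suffices to prove, for $t\ge\delta$, that
$$\log\frac{|G|_{4t}}{|G|_t}\ge c\,\#(\Gamma\cap B(0,t))\,(\delta/t)^{d-1}.\tag{6}$$
By scaling we may assume $t=1$, $\delta\le1$ and $|G|_4=1$. Put $v=-\log|G|$.

Let $S_\rho v(x)$ be the mean of $v$ over the sphere of radius $\rho$ about $x$ in $\mathbb C^d$. This is an average of means over tori whose radii are at most $\rho$. Such means decrease with each radius, so $T_\rho v\le S_\rho v\le v$. With $\mu$ the suitably normalized Riesz measure of $v$, and with balls taken in $\mathbb C^d$,
$$S_{\rho/2}v(x)-S_\rho v(x)=\int_{\rho/2}^{\rho}\mu(B(x,u))\,u^{1-2d}\,du .$$

Let $a\in\Gamma\cap B(0,1)$, and let $x$ be real with $|x-a|\le\delta/4$. For $u\ge\delta/2$ we have $B(x,u)\supset B(a,u/2)$. Hence
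$$\begin{aligned}v(x)-T_\delta v(x)&\ge S_{\delta/2}v(x)-S_\delta v(x)\\&\ge4^{1-d}\big(S_{\delta/4}v(a)-S_{\delta/2}v(a)\big)\ge4^{1-d}\log2 .\end{aligned}\tag{7}$$
The last step is Jensen's formula on the complex lines through the zero $a$.

The real balls $B(a,\delta/4)$ are disjoint and lie in $I^d$. Integrating (7) over them and using Lemma 2, we obtain
$$c\,\#(\Gamma\cap B(0,1))\,\delta^d\le C\delta\log(1/|G|_1).$$
This is (6). ∎

Next we divide $U$ among the rules. We use the contact point method of Alexandrov, Bakelman and Pucci (see [16]). The problem is a discrete relative of Laczkovich's problem of mapping a set of positive measure onto a cube by a Lipschitz map. Gáspár [15] recently solved that problem with proximal maps of convex functions. Here we need control at every scale by the local resolution, and we obtain it from a potential.

**Lemma 4.** *Let $\Gamma\subset B(0,L)$ be nonempty and $\delta$-separated, with $\delta\le L$, and put $m=\#\Gamma\,(\delta/L)^{d-1}$. There are real numbers $b_\lambda$ for which*
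$$\psi(x)=\max_{\lambda\in\Gamma}(\lambda\cdot x-b_\lambda)$$
*has the following property. If $\xi\in U$ and $\lambda$ attains the maximum at $\xi$, then for all $x\in U$ and $R\ge\delta$,*
$$\psi(x)-(\lambda\cdot x-b_\lambda)\ge R\Big(|x-\xi|-C\,\frac{\nu_\Gamma(\lambda,4R)}m\Big).\tag{8}$$

**Proof.** Spread a mass $\delta^{d-1}$ uniformly over each ball $B(\lambda,\delta)$, $\lambda\in\Gamma$. The resulting measure $\mu$ has total mass $mL^{d-1}$ and support $K\subset B(0,2L)$. At most $3^d$ of these balls contain any given point, so
$$\mu(B(a,t))\le3^dt^d/\delta\qquad(a\in\mathbb R^d,\ t>0).\tag{9}$$
Let $\Phi$ be a primitive of $t^{1-d}$ on $(0,\infty)$. Define
$$\phi(y)=\frac{C_0}m\int\Phi(|y-z|)\,d\mu(z),\qquad C_0=3\cdot6^{d-1}\sqrt d,\qquad b_\lambda=\phi(\lambda).$$
The function $\phi$ is continuous and subharmonic, and it is harmonic outside $K$.

Put $B=B(0,8L)$. For $x\in U$ define
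$$\Psi(x)=\max_{y\in B}\big(x\cdot y-\phi(y)\big),\qquad v_x(y)=\Psi(x)-x\cdot y+\phi(y).$$
The minimum of $v_x$ on $B$ is $0$. If $|y|=8L$, then
$$\phi(y)-\phi(0)\ge C_0L^{d-1}\big(\Phi(6L)-\Phi(2L)\big)\ge12\sqrt d\,L>x\cdot y .$$
So $v_x>0$ on $\partial B$. By the minimum principle, $v_x$ vanishes at some point of $K$.

Let $a\in K$, $0<R\le3L$ and $|y-a|\le R$. Then $B(y,R)\subset B(a,2R)\subset B$. Since $v_x$ is nonnegative and subharmonic there, $v_x(y)$ is at most $2^d$ times the mean of $v_x$ over $B(a,2R)$. Jensen's formula bounds this mean, and gives
$$v_x(y)\le2^d\Big(v_x(a)+\frac{C_0}m\int_0^{2R}\mu(B(a,t))\,t^{1-d}\,dt\Big).\tag{10}$$

We use (10) twice. First take for $a$ a zero of $v_x$ in $K$, take $R=\delta$, and let $y\in\Gamma$ be within $\delta$ of $a$. By (9), $v_x(y)\le C\delta/m$. Therefore
$$0\le\Psi-\psi\le C\delta/m\quad\text{on }U.\tag{11}$$

Now let $\xi$ and $\lambda$ be as in the statement, and write $\nu=\nu_\Gamma(\lambda,4R)$. If $R>3L$, then $\nu\ge\#\Gamma\,(\delta/(2L))^{d-1}=2^{1-d}m$. In that case the right side of (8) is negative for large $C$. So we may assume $\delta\le R\le3L$, and also $x\ne\xi$.

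For $0<t\le2R$ we have
$$\mu(B(\lambda,t))\,t^{1-d}\le C\nu .$$
For $t\le\delta$ this follows from (9). For $t>\delta$ it follows from $\mu(B(\lambda,t))\le\delta^{d-1}\#(\Gamma\cap B(\lambda,2t))$. Moreover $v_\xi(\lambda)=\Psi(\xi)-\psi(\xi)\le C\delta/m$ by (11).

Apply (10) to $v_\xi$, with $a=\lambda$ and $y=\lambda+R(x-\xi)/|x-\xi|$. It gives $v_\xi(y)\le CR\nu/m$. Finally,
$$\begin{aligned}\psi(x)+C\delta/m\ \ge\ \Psi(x)&\ge x\cdot y-\phi(y)=(x-\xi)\cdot y+\Psi(\xi)-v_\xi(y)\\&\ge R|x-\xi|+\lambda\cdot x-b_\lambda-CR\nu/m .\end{aligned}$$
Since $\delta\le R\nu$, this proves (8). ∎

Lemmas 3 and 4 will involve the local resolution at two different radii. We make the two values equal by switching off some rules. From now on $A=4\sqrt d$.

**Lemma 5.** *Let $\Lambda$ be a finite set with minimal distance $\delta$, diameter $L$ and resolution $n$. For each $\rho\ge\delta$ there is $\Gamma\subset\Lambda$ with $\#\Gamma\ge c\,\#\Lambda$ such that*
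$$\nu_\Gamma(\lambda,4A\rho)=\nu_\Gamma(\lambda,\rho)\ge c\,n\min(1,\rho/L)\qquad(\lambda\in\Gamma).$$

**Proof.** Partition $\mathbb R^d$ into a grid of half-open cubes of diameter $\rho$. Color them periodically, with a number of colors depending only on $d$, so that distinct cubes of one color are more than $4A\rho$ apart. Keep the points of $\Lambda$ in the most populated color.

Put $t=\min(\rho,L)$. At most $C(L/t)^d$ cubes contain a kept point. Discard those which contain fewer than half the average number of kept points. The remaining set $\Gamma$ has $\#\Gamma\ge c\,\#\Lambda$, and each of its cubes contains at least $c\,\#\Lambda\,(t/L)^d$ points.

For $\lambda\in\Gamma$, the balls $B(\lambda,t)$ and $B(\lambda,4A\rho)$ both meet $\Gamma$ exactly in the points of the cube of $\lambda$. This gives the equality. It also gives
$$\nu_\Gamma(\lambda,\rho)\ge c\,\#\Lambda\,(t/L)^d(\delta/t)^{d-1}=c\,n\,t/L.\qquad∎$$

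We can now construct the weights.

**Theorem 6.** *There is $\eta=\eta(d)>0$ with the following property. Let $Y$ be a subset of the centers with resolution $n$ and diameter $D$. Let $\sigma>0$, and put $r=\eta n$. There are weights $w$, depending only on $Y$ and $\sigma$, such that every entire $g$ that is real on $\mathbb R^d$ and satisfies (3) has*
$$E(g,w)\le CM\exp\big(-c\min(n,\ n^2\sigma^2/D)\big).$$

**Proof.** Take $x_0\in Y$ in (2). The set $\Lambda=(Y-x_0)/\sigma^2$ has resolution $n$ and diameter $L=D/\sigma^2$, and it lies in $B(0,L)$. Let $\delta$ be its minimal distance, and put $r'=\max(r,\delta)$. Let $\Gamma$ come from Lemma 5 with $\rho=r'$, and let $\psi$ come from Lemma 4. In that lemma $m\ge cn$.

For $\xi\in U$, let $\lambda(\xi)$ be the first point, in a fixed ordering of $\Gamma$, that attains the maximum $\psi(\xi)$. Put
$$\ell_\xi(x)=\lambda(\xi)\cdot x-b_{\lambda(\xi)},\qquad \nu_\xi=\nu_\Gamma(\lambda(\xi),r').$$

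*Step 1: a midpoint inequality.* Let $x,\xi\in U$ and $\xi'=(x+\xi)/2$. Lemma 4 with $R=Ar'$ and the equality in Lemma 5 give
$$\psi(\xi')-\ell_\xi(\xi')\ge Ar'\big(\tfrac12|x-\xi|-C\nu_\xi/n\big).$$
The left side is nonnegative, so we may replace $r'$ by $r$.

The affine function $\ell_{\xi'}-\ell_\xi$ is nonpositive at $\xi$, and its value at $\xi'$ is this left side. Its value at $x=2\xi'-\xi$ is therefore at least twice the left side. Thus
$$\ell_\xi(x)+Ar|x-\xi|\le\ell_{(x+\xi)/2}(x)+C_2\,\eta\,\nu_\xi,\tag{12}$$
where $C_2$ depends on $d$ but not on $\eta$. We choose $\eta=c_1/(2C_2)$.

*Step 2: the weights.* Put
$$Q_0(x)=\int_Ue^{\ell_\xi(x)}\,d\xi,\qquad Q(x)=Q_0(x)+\theta\sum_{\lambda\in\Gamma}e^{\lambda\cdot x}.$$
Here $\theta>0$ is so small that $Q-Q_0\le r^{-1}e^{-n}Q$ on $U$. The function $Q$ is a combination of the $e^{\lambda\cdot x}$, $\lambda\in\Gamma$, with positive coefficients. By (2) it defines weights $w$, the other rules getting weight zero. The systems with these weights form the space
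$$V=\operatorname{span}\{e^{\lambda\cdot x}/Q(x):\lambda\in\Gamma\},$$
which contains the constants.

*Step 3: duality.* By the Hahn-Banach theorem, $E(g,w)$ is the supremum of $|\int g\,d\mu|$ over the signed measures $\mu$ on $U$ that annihilate $V$ and have total variation at most $1$. Fix such a $\mu$. We may assume $g(0)=0$, so that $\|g\|_\infty\le dMr$ by (3). Then
$$\Big|\int g\,d\mu\Big|\le dMe^{-n}+\int_U|J(\xi)|\,d\xi,\qquad J(\xi)=\int g(x)\frac{e^{\ell_\xi(x)}}{Q(x)}\,d\mu(x).\tag{13}$$

Consider the entire function
$$G_\xi(z)=\int e^{z\cdot(x-\xi)}\,\frac{e^{\ell_\xi(x)}}{Q(x)}\,d\mu(x).$$
It vanishes on $\Gamma-\lambda(\xi)$, and in particular at $0$. Expand $g$ in its Taylor series at $\xi$, and use (3) and Cauchy's estimates. We get
$$|J(\xi)|=\Big|\sum_{\alpha\ne0}\partial^\alpha g(\xi)\frac{\partial^\alpha G_\xi(0)}{\alpha!}\Big|\le M\sum_{\alpha\ne0}2^{-|\alpha|}\,|G_\xi|_r\le2^dM\,|G_\xi|_r .$$
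On the polydisc of radius $4r$ we have $|z|\le Ar$. So Lemma 3 and (12) give
$$\begin{aligned}|J(\xi)|&\le CMe^{-c_1\nu_\xi}\int\frac{e^{\ell_\xi(x)+Ar|x-\xi|}}{Q(x)}\,d|\mu|(x)\\&\le CMe^{-c_1\nu_\xi/2}\int\frac{e^{\ell_{(x+\xi)/2}(x)}}{Q(x)}\,d|\mu|(x).\end{aligned}$$
Since $U$ is convex, the substitution $\xi'=(x+\xi)/2$ shows that
$$\int_Ue^{\ell_{(x+\xi)/2}(x)}\,d\xi\le2^dQ_0(x)\le2^dQ(x).$$
Hence $\int_U|J|\le CM\exp(-\frac12c_1\min_\xi\nu_\xi)$. Lemma 5 gives $\nu_\xi\ge c\min(n,n^2\sigma^2/D)$. Inserting this in (13) proves the theorem. ∎

## 4. The uniform approximation rates of fuzzy systems

We give the upper estimates first, for arbitrary centers and then for random ones.

**Theorem 7.** *Let the centers be arbitrary points of $\mathbb R^d$, and let $Y$ be a subset of them with resolution $n$ and diameter $D$. For every $\sigma>0$ there are weights $w$, independent of $f$ and $s$, such that*
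$$E(f,w)\le C\,\omega(f,1/n)\qquad(f\in C(U)),\tag{14}$$
$$E(f,w)\le C_s\big(n^{-s}+n^{-1}e^{-cn^2\sigma^2/D}\big)\qquad(f\in W^s,\ s\ge1).\tag{15}$$

**Proof.** Take the weights of Theorem 6, and take $g$ from Lemma 1 with $r=\eta n$. Then $E(f,w)\le\|f-g\|_\infty+E(g,w)$. For (14), use $\omega(f,1/r)\le(1+1/\eta)\,\omega(f,1/n)$. For (15), use $n^{-1}e^{-cn}\le C_sn^{-s}$. ∎

**Corollary 8.** *Let $x_1,x_2,\dots$ be independent, with a common law $P$ on $\mathbb R^d$ that is not singular with respect to Lebesgue measure. Almost surely, for all large $k$ and simultaneously for all $\sigma>0$, the first $k$ rules admit weights $w$ such that*
$$E(f,w)\le C\,\omega(f,k^{-1/d})\qquad(f\in C(U)),$$
$$E(f,w)\le C_s\big(k^{-s/d}+k^{-1/d}e^{-c\sigma^2k^{2/d}}\big)\qquad(f\in W^s,\ s\ge1).$$
*Here the constants also depend on $P$. In particular, the error on $W^s$ is $O(k^{-s/d})$ for every width if $s\le1$, and for all $\sigma\ge C_sk^{-1/d}\sqrt{\log k}$ if $s>1$.*

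**Proof.** By the Lebesgue decomposition, there is a bounded Borel set $S$ with $p=P(S)>0$ on which $P$ has a bounded density. Thus $P(S\cap B(x,t))\le bt^d$ for some $b$ and all $x,t$.

Fix $k$ and put $q=(p/(2bk))^{1/d}$. Examine $x_1,\dots,x_k$ in order. Accept a point if it lies in $S$ and is farther than $q$ from all points accepted before it. Given the past, each point is accepted with probability at least $p-kbq^d=p/2$. By comparison with a binomial variable and Hoeffding's inequality, fewer than $pk/4$ points are accepted with probability at most $e^{-p^2k/8}$.

By the Borel-Cantelli lemma, almost surely for all large $k$, the accepted set $Y\subset S$ satisfies
$$n(Y)\ge\frac{pk}4\Big(\frac q{\operatorname{diam}S}\Big)^{d-1}=c\,k^{1/d}.$$
This event involves neither $\sigma$ nor $f$. Now apply Theorem 7. ∎

**Remark.** Suppose that only the training data $(x_i,f(x_i))$ may be used, that the sampling density is bounded below on $U$, and that $f\in W^s$ with $s\le1$. Almost surely, every point of $U$ is within $h_k=O((\log k/k)^{1/d})$ of the sample. Any $\tilde f\in W^s$ that fits the data satisfies $\|f-\tilde f\|_\infty\le2h_k^s$. Applying Corollary 8 to $\tilde f$ gives the error $O((\log k/k)^{s/d})$, for every width.

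We turn to lower estimates. They hold even when the weights depend on $f$. The first is a standard dimension argument, and it shows that the order $k^{-s/d}$ is optimal.

**Theorem 9.** *For any $k$ centers, any $\sigma>0$ and any $s>0$, there is $f\in W^s$ such that $E(f,w)\ge c_sk^{-s/d}$ for all $w$.*

**Proof.** Choose $k+1$ points $z_j\in U$ that are $ck^{-1/d}$-separated. There is a nonzero vector $(\beta_j)$ with $\sum_j\beta_je^{\lambda_i\cdot z_j}=0$ for all $i$. By (2), every system satisfies $\sum_j\beta_jQ(z_j)F(z_j)=0$. So $\beta_jF(z_j)\le0$ for some $j$ with $\beta_j\ne0$. A sum of disjoint smooth bumps gives $f\in W^s$ with $f(z_j)=c_sk^{-s/d}\operatorname{sign}\beta_j$ for all $j$. This $f$ has the required property. ∎

The second shows that the exponential term in (15) cannot be omitted.

**Theorem 10.** *Let $f\in C^2(\mathbb R^d)$ have bounded gradient and be nonconstant on $U$. Let $b$ be the maximum over $U$ of the norm of its Hessian. There are $c_0,c,C>0$, depending on $f$ and $d$, with the following property. If the centers lie in $U$ and are $q$-separated, where $q\le1$ and $\sigma^2\le c_0q$, then every system (1) satisfies*
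$$\|f-F\|_\infty+bq^2\ge c\,q\,e^{-C\sigma^2/q^2}.$$

**Proof.** In this proof the constants may depend on $f$. After multiplying $f$ and $F$ by a constant, we have $|\nabla f|\le1$. Fix a ball $B(x_*,2\rho)\subset U$ on which $|\nabla f|\ge c$. Delete the rules of weight zero and use (2) with $x_0=0$. The $\lambda_j$ are $\delta$-separated, where $\delta=q/\sigma^2$. Put
$$t=\sigma/q,\qquad\varepsilon=(\|f-F\|_\infty+bq^2)/q .$$
We must prove that $\varepsilon\ge ce^{-Ct^2}$.

*Step 1: a point where distant rules are negligible.* Define
$$m_j(x)=a_je^{\lambda_j\cdot x}\sqrt{q^2+(y_j-f(x))^2}.$$
Then $|\nabla\log m_j-\lambda_j|\le1/(2q)$. Taking $c_0\le1$, we get $|\nabla\log m_j|\le2\sqrt d/\sigma^2$.

Put $H=\sqrt d/\rho\ge1$. Maximize $\log m_j(x)-H|x-x_*|^2/\sigma^2$ over all $j$ and all $x\in\mathbb R^d$. Say the maximum occurs at $j=1$ and $x=\xi$. The gradient vanishes there, so $|\xi-x_*|\le\rho$. For all $j$ and $h$ we also obtain
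$$\log m_j(\xi+h)\le\log m_1(\xi)+\nabla\log m_1(\xi)\cdot h+H|h|^2/\sigma^2 .$$
The left side is at least $\log m_j(\xi)+\lambda_j\cdot h-|h|/(2q)$. Put $\gamma_j=\lambda_j-\lambda_1$ and $p_j=m_j(\xi)/m_1(\xi)$. Taking $h$ of length $\theta$ in the direction of $\gamma_j$ gives
$$p_j\le\exp\big(-\theta|\gamma_j|+\theta/q+H\theta^2/\sigma^2\big)\qquad(\theta>0).\tag{16}$$

Define
$$u_j=\frac{a_je^{\lambda_j\cdot\xi}(y_j-f(\xi))}{m_1(\xi)},\qquad v_j=\frac{a_je^{\lambda_j\cdot\xi}q}{m_1(\xi)},$$
so that $u_j^2+v_j^2=p_j^2$ and $p_1=1$. Put
$$G(z)=\sum_j\big(u_j-v_j\nabla f(\xi)\cdot z/q\big)e^{\gamma_j\cdot z}.$$
Let $h$ be real with $|h|\le\rho$. If we replace $\nabla f(\xi)\cdot h$ by $f(\xi+h)-f(\xi)$, then $G(h)$ becomes $q^{-1}(F-f)(\xi+h)\sum_jv_je^{\gamma_j\cdot h}$. By Taylor's formula,
$$|G(h)|\le\varepsilon\,(1+|h|^2/q^2)\sum_jp_je^{\gamma_j\cdot h}.\tag{17}$$

*Step 2: small $t$.* Take $\theta=q/(4H)$, so that $H\theta^2/\sigma^2=\theta\delta/4$. For $|h|\le\theta/2$ and $j\ne1$, (16) gives
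$$p_je^{\gamma_j\cdot h}\le e^{1-\theta|\gamma_j|/4}.$$
The points $\theta\gamma_j$ include $0$ and are $1/(4Ht^2)$-separated. So the sum of these bounds over $j\ne1$ tends to $0$ with $t$, uniformly in the system.

At one of the two points $h=\pm\frac\theta2\nabla f(\xi)/|\nabla f(\xi)|$, the first term of $G$ has modulus $|u_1|+v_1|\nabla f(\xi)|/(8H)\ge c$. Hence there is $t_0>0$ such that (17) gives $\varepsilon\ge c$ whenever $t\le t_0$.

*Step 3: $t>t_0$.* Put $T=K/\delta=Kt^2q$. We first show, by Ingham's method [20], that $|G|_T\ge c$ if $K=K(d)\ge1$ is large. For real $x$ write
$$G(\mathrm iTx)=\sum_jP_j(x)e^{\mathrm iT\gamma_j\cdot x},\qquad P_j(x)=u_j-\mathrm iKt^2v_j\nabla f(\xi)\cdot x .$$
Fix a nonzero smooth $\varphi\ge0$ supported in the unit ball. Give the affine functions the norm $(\int|P|^2\varphi)^{1/2}$. Let $P_l$ have the largest norm, say $S$. Then $S\ge c$, because $u_1^2+v_1^2=1$ and $t>t_0$.

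The points $T\gamma_j$ are $K$-separated, so integration by parts gives
$$\Big|\int G(\mathrm iTx)\overline{P_l(x)}e^{-\mathrm iT\gamma_l\cdot x}\varphi(x)\,dx-S^2\Big|\le C_dS^2\sum_{j\ne l}|T(\gamma_j-\gamma_l)|^{-d-1}\le\frac{C'_dS^2}{K^{d+1}}.$$
For large $K$ the integral has modulus at least $S^2/2$. Its modulus is also at most $CS|G|_T$. Hence $|G|_T\ge c$.

Since $T\le Kc_0$, we can now fix $c_0$ so that $2\sqrt d\,T\le\rho$. Take $\theta=5\sqrt d\,T$ in (16). For $|z|\le4\sqrt d\,T$ we get
$$\sum_jp_je^{|\gamma_j||z|}\le e^{Ct^2}\sum_je^{-T|\gamma_j|}\le Ce^{Ct^2}.$$
As $t>t_0$, constants and powers of $t$ can be absorbed in the exponential. With (17), this gives a constant $C_3$ such that
$$|G|_{4T}\le e^{C_3t^2},\qquad|G|\le\varepsilon e^{C_3t^2}\ \text{ on }[-2T,2T]^d .$$
Apply (4) to $e^{-C_3t^2}G(Tz)$. Since $|G|_T\ge c$, it gives $\log(1/\varepsilon)\le Ct^2$. The theorem is proved. ∎

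**Corollary 11.** *Fix $0<a\le1$ and $s\ge1$. Let $k\ge2$ centers in $U$ be $ak^{-1/d}$-separated, and put $\mathcal E_s=\sup_{f\in W^s}\inf_wE(f,w)$. For every $\sigma>0$,*
$$c\big(k^{-s/d}+k^{-1/d}e^{-C\sigma^2k^{2/d}}\big)\le\mathcal E_s\le C\big(k^{-s/d}+k^{-1/d}e^{-c\sigma^2k^{2/d}}\big),$$
*with constants depending on $a,s,d$. For a sequence of such sets of centers, with widths $\sigma_k$:*

1. *If $s>1$ and $\mathcal E_s=O(k^{-s/d})$, then $\sigma_k\ge ck^{-1/d}\sqrt{\log k}$ for large $k$.*
2. *If $\sigma_k=O(k^{-1/d})$, the saturation order is $k^{-1/d}$. That is, every $f\in C^2(\mathbb R^d)$ can be approximated with error $O(k^{-1/d})$, and error $o(k^{-1/d})$ is possible only if $f$ is constant on $U$.*

**Proof.** The set of all centers has resolution at least $ck^{1/d}$ and diameter at most $2\sqrt d$. So Theorem 7 gives the upper bounds. Theorem 9 gives the first term of the lower bound.

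Put $q=ak^{-1/d}$. If $\sigma^2\le c_0q$, the second term follows from Theorem 10 applied to a coordinate function. Indeed $b=0$ for this function, and a fixed multiple of it agrees on $U$ with a member of $W^s$. If $\sigma^2>c_0q$, then $\sigma^2k^{2/d}\ge c_0ak^{1/d}$, and the second term is at most a constant times the first.

Assertion 1 follows from the lower bound by taking logarithms. For assertion 2, multiply $f$ by a smooth cutoff equal to $1$ near $U$. If $f$ is nonconstant on $U$, Theorem 10 bounds the error below by $cq-bq^2$ for large $k$. ∎

## 5. Numerical examples

The values below come from explicit formulas, not from simulations.

**Example 1.** For narrow sets on a grid the weights have a closed form, which follows the idea of [12,13]. Let $t_1<\dots<t_m$ have gaps at least $m\sigma^2$. Put $z_j=-1+2j/m$, and choose positive weights with
$$\frac{w_{j+1}}{w_j}=\exp\Big(\frac{t_{j+1}-t_j}{\sigma^2}\Big(\frac{t_j+t_{j+1}}2-z_j\Big)\Big).$$
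The normalized firing strengths $\pi_j$ of the one-input system then satisfy
$$\pi_{j+1}(x)/\pi_j(x)=\exp\big((t_{j+1}-t_j)(x-z_j)/\sigma^2\big).$$
For $x\in[z_{j-1},z_j]$ it follows that $\pi_{j\pm l}(x)\le e^{-l(l-1)}$. With $\zeta_i=(z_{i-1}+z_i)/2$ we obtain
$$\sum_i\pi_i(x)|x-\zeta_i|\le\frac1m\Big(3+4\sum_{l\ge2}(l-1)e^{-l(l-1)}\Big)<\frac{3.6}m .$$

With two inputs, give the center $(t_i,t_j)$ the weight $w_iw_j$ and the consequent $f(\zeta_i,\zeta_j)$. Take $m=1000$, $t_j=10^{-6}j$ and $\sigma\le3\cdot10^{-5}$. All centers lie in a square of side $0.001$. Yet every $1$-Lipschitz function is approximated on all of $[-1,1]^2$ with error below $0.0072$.

**Example 2.** The resolution in Theorem 7 cannot be replaced by $k^{1/d}$. Let $d\ge2$ and $2\le m\le l$, and take the centers
$$l^{-1}\big(\{1,\dots,m\}\times\{1,\dots,l\}^{d-1}\big).$$
Their resolution is of order $m$. On the first coordinate axis, the numerators in (2) lie in a space of dimension $m$. The proof of Theorem 9, with $m+1$ points on that axis, gives an $f\in W^s$ with error at least $c_sm^{-s}$. So the order $n^{-s}$ is sharp for these sets, however large $l$ is.

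**Example 3.** Both the weights and the shape matter. Take $d=1$, distinct centers in $[0,1]$, and $f(x)=x$. Theorem 7 gives the error $C/k$ for every width.

- With equal weights and $\sigma\to0$, the matrix of normalized firing strengths at the centers tends to the identity. Systems of bounded error therefore have bounded consequents, and they become constant on $[-1,0]$. The best error is at least $\frac12-o(1)$.
- With the Laplace kernel $e^{-|x|}$, every weighted system is constant on $[-1,0]$. The error is at least $\frac12$.
- With a compactly supported kernel, no rule fires at $-1$ when $\sigma$ is small.

Thus, among the six shapes listed in [5], only the Gaussian satisfies Theorem 7.

## 6. Conclusion

With rule weights and free consequents, prescribed Gaussian sets of any common width satisfy Jackson's inequality, the resolution of the centers taking the place of the polynomial degree. For samples from any distribution that is not singular, this gives almost surely the optimal rate $k^{-s/d}$. It holds for all widths when $s\le1$, and above a constant multiple of $k^{-1/d}\sqrt{\log k}$ when $s>1$.

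For well separated centers, the dependence on the width is determined up to constants, including those in the exponent. We have not proved that the width threshold is also necessary for random centers, which contain close pairs. The size of the consequents is a second question that we leave open.
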